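# Hessian-Similar Optimization with Pooled Cohorts: A Tight Round Law for Unrestricted Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds does Hessian-similar optimization need if each cohort may pool all of its data? We let a round see the complete objectives of at most $s$ of $m$ clients and compute anything from them. Only the state carried between rounds is bounded. For strongly convex quadratic clients in high dimension, with nearly linear state, the answer is

$$
\Theta\!\left(\frac ms\sqrt{\Bigl(1-\frac sm\Bigr)\frac{\min\{\delta_a,\bar\delta/\sqrt m\}}{\mu}}\;\log\frac1\epsilon\right)
$$

for every $1\le s<m$, in the ill-conditioned, high-accuracy regime. The parameters $\mu,\delta_a,\bar\delta$ measure strong convexity, anchor similarity and average similarity. The lower bound makes no span or oracle assumption. It splits each link of a random chain into convex shares and uses a number-on-the-forehead bound for products of Gaussian matrices. An accelerated dual block method attains it. For general strongly convex clients and $s\le m/2$, the same order is tight in polynomial dimension, even against states of exponential size.

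## 1 Introduction

Wang (2026) studied Hessian-similar optimization when a round contacts at most $s$ clients and exchanges one vector with each. That paper's lower bound assumes that the algorithm is zero-respecting (ZR): queries lie in the span of earlier replies, and replies come from a fixed list of local operations. Its hard instance hides which client holds each link of a chain. A client that can write an arbitrary message can simply announce its links, and the paper leaves all rates outside the ZR oracle open.

Does the cost come from the participation cap or from the format of the messages? To separate the two, we remove every limit inside a round. The cohort may upload its raw data, communicate as often as it likes, and solve any joint problem. We limit only what is remembered afterwards.

For example, take eight clients. With a cap of eight, one round suffices. With a cap of seven, every round sees seven complete objectives and chooses which one to omit. We show that the round count still grows as the square root of the condition number.

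Throughout, write

$$
\delta=\min\{\delta_a,\bar\delta/\sqrt m\},\qquad
\chi=\Bigl(1-\frac sm\Bigr)\frac\delta\mu. \tag{1}
$$

**Results.**

- *A lower bound for all pooled protocols (main result).* Quadratics require $\Omega((m/s)\sqrt\chi\log(1/\epsilon))$ rounds for every $s<m$, with adaptive cohorts and a state of $d^{1+\gamma}$ bits (Theorem 1).
- *A matching method.* Accelerated block steps on the dual attain this order for every cap (Theorem 2, Corollary 3).
- *Large states in polynomial dimension.* For nonquadratic convex clients and $s\le m/2$, the lower bound holds against $S$-bit states in dimension $\mathrm{poly}(m,1/\epsilon)\log S$. It is again tight (Theorem 4, Proposition 5).

## 2 Related work and scope

**Similarity-based methods.** Khaled and Jin (2023) and Lin et al. (2023) obtain $\tilde O(m+m^{3/4}\sqrt{\bar\delta/\mu})$ client contacts under average similarity. Wang (2026) adds the cap and the anchor parameter, and proves the ZR bound $\Omega((m/s)\sqrt{\delta/\mu}\log(1/\epsilon))$ for $s\le(m-2)/2$. We use the same function class. Yi et al. (2024) propose communicating repeatedly with one cohort before replacing it. Our lower bounds limit how far this can reduce the number of cohorts.

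**Lower bounds and oracles.** The multi-round bounds of Arjevani and Shamir (2015) assume a span condition. Woodworth and Srebro (2016) allow arbitrary queries to gradient and proximal oracles, and we borrow their use of parallel chains. Dereziński, Epperly and Meyer (2026) treat matrix-vector queries. Sharan, Sidford and Valiant (2019) bound memory for regression on fresh samples. None of these models lets a round inspect several complete objectives together.

**Overlapping views.** Successive cohorts overlap, so client data do not stay independent given the transcript. This is the difficulty of number-on-the-forehead and bounded-collusion protocols (Kumar, Meka and Sahai, 2019). Appendix A adapts the induction that Viola and Wigderson (2009) introduced for one-way pointer jumping. Lemma A.2 is a variant of their theorem. Quadratics need the Gaussian version, Lemma A.1, because a permutation of the coordinates fits in a nearly linear state.

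**Block methods.** Our algorithm combines dual block steps (Qu et al., 2016), their acceleration (Tu et al., 2017), and regularized blocks (Dereziński et al., 2025). The new step is Lemma D.2, which bounds the progress of a random block by similarity alone. Proposition 5 combines a cohort version of SVRP (Khaled and Jin, 2023) with the debiasing idea of Asi et al. (2021).

## 3 Pooled participation model and accounting

Let $m\ge3$ and $f=\frac1m\sum_if_i$ on $\mathbb R^d$, with each $f_i$ differentiable and $\mu$-strongly convex. For a known anchor $a$ and all $x,y$, assume

$$
\|\nabla(f_a-f)(x)-\nabla(f_a-f)(y)\|\le\delta_a\|x-y\|, \tag{2}
$$

$$
\frac1m\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\bar\delta^2\|x-y\|^2. \tag{3}
$$

By (3), every client satisfies (2) with constant $\sqrt m\,\bar\delta$. We therefore take $\delta_a\le\sqrt m\,\bar\delta$, so that $\delta_a\le m\delta$. Let $\mathcal C_d$ be the quadratic families in this class, and put $\Delta_0=f(0)-f^\star$.

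**Pooled protocols.** A protocol has public coins and an $S$-bit state. In each round it chooses a cohort $T$ with $|T|\le s$ from the state and the coins. It then replaces the state by any measurable function of the state, the coins and $(f_i)_{i\in T}$. These rules may depend on the round. The last round outputs a vector $\hat x$, and the protocol *succeeds* if $f(\hat x)-f^\star\le\epsilon\Delta_0$.

Some bound on the state is necessary. Storing $O(d^2)$ numbers solves any quadratic in $\lceil m/s\rceil$ rounds.

**Strict protocols are included.** Consider an ordinary server-client protocol with arbitrary $B$-bit messages and unlimited private memory. Its transcript is a state of $O(Rs(B+\log m))$ bits for $R$ rounds. Our lower bounds therefore cover it, whatever its messages encode.

**Random stopping.** A protocol that would stop early can freeze its state, record the round number and repeat its last cohort. Markov's inequality then extends our bounds to expected rounds and expected gaps, with different constants.

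## 4 A quadratic round law without message restrictions

Below, $c_0$ and $C_0$ are positive absolute constants.

**Theorem 1 (pooled lower bound).** Fix $1\le s<m$, $\chi\ge C_0$ and $\epsilon\le\chi^{-4}$. Put $\gamma=1/(\sqrt\chi\log(1/\epsilon))$. There are distributions on $\mathcal C_d$ under which every pooled protocol with $S\le d^{1+\gamma}$ and

$$
R\le c_0\,\frac ms\sqrt\chi\,\log\fr\frac1\epsilon \tag{4}
$$

rounds succeeds with probability $o(1)$ as $d\to\infty$, uniformly over protocols.

**Proof idea.** The minimizer contains a multiple of $G_K\cdots G_1v_0$, where the $G_j$ are Gaussian near-isometries. We show that a round cannot carry this product past a Gaussian factor that it does not see, even if it sees all the other factors.

If each $G_j$ had one random holder, a large cohort would cross about $m/(m-s)$ links per round. That would give the factor $1-s/m$ in place of its square root. Instead, we split each link into $\ell\asymp m/(m-s)$ convex shares. Losing any one share hides half the variance of $G_j$, while the link becomes only $\ell$ times weaker. The chain then has condition number of order $\chi$. Appendix B gives the proof.

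**Theorem 2 (pooled dual block method).** For $1\le s<m$, a protocol storing $O(m)$ vectors achieves $\mathbb E[f(\hat x)-f^\star]\le\epsilon\Delta_0$ on $\mathcal C_d$ in

$$
O\!\left(\frac ms(1+\sqrt\chi)\log\frac{2+m\delta/\mu}{\epsilon}\right)
$$

expected rounds.

Finite precision does not separate the two theorems. Suppose the local Hessians are bounded, and $\|\nabla f_i(0)\|$ and $1/\|\nabla f(0)\|$ are polynomially bounded in $d$, as in our hard instances. With the other parameters fixed, a run of bounded length composes boundedly many affine maps of bounded norm. Rounding to $O(\log d)$ bits per coordinate then changes the output negligibly, so $O(d\log d)$ bits suffice.

**Corollary 3 (round law).** If $\chi\ge C_0$ and $\epsilon\le(\mu/(m\delta))^4$, the pooled round complexity of quadratics with nearly linear state, in sufficiently high dimension, is

$$
\Theta\bigl((m/s)\sqrt\chi\log(1/\epsilon)\bigr)
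\qquad\text{for every }1\le s<m.
$$

## 5 General convex clients

Nonquadratic objectives can hold far more than $d^2$ bits. This permits a much larger state and an explicit dimension.

**Theorem 4 (polynomial dimension).** Let $s\le m/2$, $\chi\ge C_0$, $\epsilon\le\chi^{-4}$ and

$$
d\ge(m/\epsilon)^{C_0}\log(2+S).
$$

There is a distribution on smooth $\mu$-strongly convex clients satisfying (2)–(3) under which every pooled protocol with $S$ bits and round count (4) succeeds with probability at most $1/10$.

**Proposition 5 (matching convex rate).** On the whole class (2)–(3), a protocol storing $O(m)$ exact vectors achieves expected gap $\epsilon\Delta_0$ in

$$
O\!\left(\frac ms\Bigl(1+\sqrt{\delta/\mu}\Bigr)\log\frac{2+m\delta/\mu}{\epsilon}\right)
$$

expected rounds.

**Complexity map.** The table uses the regime of Corollary 3 and omits $\log(1/\epsilon)$.

| Protocols | Clients | Caps | Rounds |
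|---|---|---|---|
| One-vector ZR (Wang, 2026) | Quadratic | $s\le(m-2)/2$ | $\Omega(\frac ms\sqrt{\delta/\mu})$ |
| Pooled, nearly linear state | Quadratic | $s<m$ | $\Theta(\frac ms\sqrt{(1-s/m)\delta/\mu})$ |
| Pooled, up to exponential state | Strongly convex | $s\le m/2$ | $\Theta(\frac ms\sqrt{\delta/\mu})$ |

For $s\le\sqrt m$, Wang's one-vector methods attain the quadratic law up to logarithms, so uploading raw data gives no polynomial saving. For $\delta_a\ge\bar\delta$ and $s\gg m^{3/4}$, pooling does help. It beats the ZR lower bound $\sqrt{\bar\delta/\mu}$ of Wang's Corollary 12.

## 6 Conclusion

The participation cap alone forces the factor $m/s$ and the square-root dependence on similarity. Unlimited communication within a cohort removes neither. Near full participation, the condition number for quadratics is multiplied by the absent fraction $1-s/m$.

Theorem 1 is asymptotic in $d$ and leaves states between $d^{1+\gamma}$ and $d^2$ open. We do not determine the nonquadratic rate when $m-s=o(m)$, or close Wang's $m^{1/8}$ gap within the one-vector ZR model.

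## Appendix A. Players who miss one link

Let $\Gamma_1,\dots,\Gamma_r$ be independent random maps. Fix maps $D_1,\dots,D_r$ and a start $v$, and put

$$
v_r=D_r\Gamma_r\cdots D_1\Gamma_1v.
$$

Players $1,\dots,r$ speak once, in order. Player $j$ sees the earlier messages and every $\Gamma_l$ with $l\ne j$. Each writes $S$ bits, except that player $r$ outputs a guess $\hat v$.

Call a $p\times q$ matrix *standard* if $p\ge q$ and its entries are independent $N(0,1/p)$. Its singular values lie within $\sqrt{q/p}+t$ of $1$, except with probability $2e^{-pt^2/2}$ (Davidson and Szarek, 2001).

**Lemma A.1 (Gaussian links).** Fix $r$ and $\tau>0$. Let each $\Gamma_j$ be standard with at least $n$ columns, and let $\|D_j\|,\|v\|,\|\hat v\|\le1$. If $S=o(n^{1+1/r})$, then $\Pr(\langle\hat v,v_r\rangle\ge\tau)\to0$ uniformly as $n\to\infty$.

**Lemma A.2 (permutation links).** Let the $D_j$ be permutations of $[N]$ and the $\Gamma_j$ uniform permutations. If $N\ge4(S+1)^{2r}$, then $\Pr(\hat v=v_r)\le2^{r+1}N^{-1/(4r)}$.

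### A.1 The copying step

Fix an integer $B$. In *game $j$*, only players and maps $j,\dots,r$ remain. The players track $p=B^{j-1}$ starting points and write $pS$ bits each. Admissible starts and winning conditions are specified below. Let $W_j$ be the supremum of the winning probability. For a suitable $\zeta$, we prove

$$
W_r\le\zeta^{B^{r-1}},\qquad
W_j^B\le2^{pS}\bigl(W_{j+1}+\zeta^{pB}\bigr). \tag{A.1}
$$

With $z_j=\max\{\zeta,W_j^{1/p}\}$, this gives $z_j\le2^{(S+1)/B}z_{j+1}$. Hence

$$
W_1\le2^{r(S+1)/B}\zeta. \tag{A.2}
$$

Take a protocol that wins game $j<r$ with probability $W$. Draw $\Gamma_{j+1},\dots,\Gamma_r$ once, draw $B$ independent copies of $\Gamma_j$, and run the protocol on each copy. Given the later maps, the runs are independent and identically distributed. By Jensen's inequality, they all win with probability at least $W^B$.

Player $j$ writes the same message in every run. So there is a fixed string such that, with probability at least $2^{-pS}W^B$, that string is written and all runs win. Give the remaining players this string in place of the message, and let them perform the $B$ runs in parallel. Once the copies are fixed, this is a protocol for players $j+1,\dots,r$ with $pBS$-bit messages.

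For the recursion in (A.1), it remains to check one property. Outside an event of probability $\zeta^{pB}$, the copies must determine an admissible start for which winning all runs wins game $j+1$.

### A.2 Proof of Lemma A.1

Take $B=\lfloor n^{1/r}\rfloor$, $\tau_j=\tau6^{1-j}$, $\theta=\tau18^{-r}$ and $\zeta=e^{-\theta^2n/2}$. An admissible start is a matrix $V$ with $p$ columns and $\|V\|\le1$. The output satisfies $\|\hat V\|_F^2\le p$. The players win if $\|\Gamma_l\|\le3$ for all $l\ge j$ and

$$
\langle\hat V,D_r\Gamma_r\cdots D_j\Gamma_jV\rangle\ge\tau_jp.
$$

In game $r$, the output is independent of $\Gamma_r$. The inner product is a centered Gaussian with variance at most $p/n$, so $W_r\le e^{-\tau_r^2np/2}\le\zeta^p$.

For $j<r$, write $V=QE$, where $Q$ has $p$ orthonormal columns and $\|E\|\le1$. The matrix

$$
Y=[\Gamma_j^{(1)}Q,\dots,\Gamma_j^{(B)}Q]
$$

is standard because $pB\le n$. Let $Y'$ be its Frobenius projection onto $\{\|\cdot\|\le3\}$. This set has probability at least $1/2$, so Gaussian isoperimetry gives

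$$
\Pr\bigl(\|Y-Y'\|_F>\theta\sqrt{pB}\bigr)\le\zeta^{pB}.
$$

Outside this event, use the start $V'=D_jY'(I_B\otimes E)/3$ and concatenate the outputs. If all runs win, replacing $Y$ by $Y'$ changes their total inner product by at most $3^r\theta pB\le\tau_jpB/2$. The new inner product is therefore at least $\tau_{j+1}pB$.

This proves (A.1). Since $S/B=o(n)$, (A.2) tends to zero. So does the probability that some $\|\Gamma_l\|$ exceeds $3$. ∎

### A.3 Proof of Lemma A.2

Take $B=S+1$ and $\zeta=2N^{-1/(4r)}$. An admissible start is a list of $p$ points, at least $(1-\frac{j-1}{2r})p$ of them distinct. The players win by naming every endpoint. In game $r$, at least $p/2$ starts are distinct, so $W_r\le(2/N)^{p/2}\le\zeta^p$.

In the copying step, reveal the images of the distinct starts one at a time, over all copies. Each repeats an earlier image with conditional probability at most $2pB/N\le N^{-1/2}$. More than $pB/(2r)$ repeats occur with probability at most $2^{pB}N^{-pB/(4r)}=\zeta^{pB}$. Otherwise, applying $D_j$ to the full list of images gives an admissible start. Now use (A.2). ∎

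## Appendix B. The quadratic lower bound

### B.1 Phases, embedding and a scalar chain

Group the rounds into *phases* of length $\max\{1,\lfloor m/(2s)\rfloor\}\ge m/(4s)$. The set $\mathcal P_t$ of clients contacted in phase $t$ omits at least

$$
k=\min\{m-s,\lceil m/2\rceil\}
$$

clients. Both lower bounds use a parameter $\kappa\in[\chi/12,\chi]$ and

$$
K=\left\lfloor\frac{\sqrt\kappa}{56}\log\frac1\epsilon\right\rfloor,\qquad
r=\lfloor K/200\rfloor.
$$

It suffices to rule out $r$ phases. We have $\epsilon\le\kappa^{-4}$. Taking $C_0$ large also gives $\kappa\ge400$, $r\ge1$ and $K\ge15\log(1/\epsilon)$.

Fix the protocol's coins. We handle adaptivity by a union bound over the at most $2^{mr}$ values of $(\mathcal P_1,\dots,\mathcal P_r)$. For a fixed value, player $t$ simulates phase $t$ and passes on the state. The player gives up if that phase requests a client outside $\mathcal P_t$.

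**Lemma B.1 (embedding).** Let the $\phi_i$ be convex and differentiable. Suppose $\phi=\sum_i\phi_i$ and $m\phi_a$ are $\delta$-smooth, and $\nabla\phi(0)=0$. Then

$$
f_i(x)=\tfrac\mu2\|x\|^2+m\phi_i(x)-b^\top x
$$

satisfies (2)–(3). Moreover, $\|x^\star\|\le\|b\|/\mu$, and success implies $\|\hat x-x^\star\|\le\sqrt\epsilon\,\|b\|/\mu$.

*Proof.* The difference of two convex $\delta$-smooth functions is $\delta$-smooth, which gives (2). Each $\phi_i$ is $\delta$-smooth because its Bregman divergence is at most that of $\phi$. Put $g_i=\nabla\phi_i(x)-\nabla\phi_i(y)$. By cocoercivity, the left side of (3) is at most

$$
m\sum_i\|g_i\|^2\le m\delta\sum_i\langle g_i,x-y\rangle\le m\delta^2\|x-y\|^2.
$$

The remaining claims follow from strong convexity and $\Delta_0\le\|b\|^2/(2\mu)$. ∎

**Lemma B.2 (chain).** Let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,K\}$. Let $H=w\mathcal L+\operatorname{diag}(\nu_j)$, with $\kappa/4\le w\le\kappa$ and $1\le\nu_j\le5$. Then $\beta=H^{-1}e_0$ is positive and decreasing, and $\beta_K\ge10\sqrt\epsilon$.

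*Proof.* Rows $K,\dots,1$ give $\beta_{j-1}=(1+q_j)\beta_j$, where

$$
q_K=\nu_K/w,\qquad q_j=\nu_j/w+\frac{q_{j+1}}{1+q_{j+1}}.
$$

For $\theta=7/\sqrt\kappa$, we have $\nu_j/w\le\theta^2/(1+\theta)$. Backward induction gives $0<q_j\le\theta$. Also $\beta_0\ge1/H_{00}\ge1/(2\kappa)$. Therefore

$$
\beta_K\ge\frac{e^{-\theta K}}{2\kappa}\ge\tfrac12\epsilon^{3/8}\ge\tfrac12\sqrt{\kappa\epsilon}\ge10\sqrt\epsilon. \qquad ∎
$$

### B.2 Convex shares of a link

Put

$$
\ell=\lceil2m/k\rceil,\qquad \alpha=\delta/2,\qquad \kappa=\frac{\alpha}{\mu\ell}.
$$

Since $(m-s)/2\le k\le m-s$, we have $\chi/12\le\kappa\le\chi$. Let $n\to\infty$, and set $L=\lceil\log n\rceil$, $n_j=nL^j$ and $\eta=2/\sqrt L$.

Link $j$ acts on $u=(x_{j-1},x_j)\in\mathbb R^{n_{j-1}}\times\mathbb R^{n_j}$. Draw independent standard $n_j\times n_{j-1}$ matrices $G,N_1,\dots,N_\ell$, and set

$$
Z_h=G/\ell+N_h-\frac1\ell\sum_{h'}N_{h'},\qquad h\in[\ell].
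$$

Thus $\sum_hZ_h=G$. Write $Z_{-h}$ for all of these matrices except $Z_h$, and decompose

$$
G=\bar G_h+\sigma\Gamma_h,\qquad \bar G_h=\mathbb E[G\mid Z_{-h}], \tag{B.1}
$$

where $\sigma\le1$ and $\Gamma_h$ is standard and independent of $Z_{-h}$.

To compute the variance of $\bar G_h$, put $p=1-1/\ell$. The sum of $Z_{-h}$ is $pG$ plus independent noise whose entry variance is $p$ times that of $G$. Differences within $Z_{-h}$ are independent of this sum and $G$. So $\bar G_h$ carries a fraction $p/(1+p)\le1/2$ of the variance of $G$.

Each $Z_h$ has entry variance at most that of $G$. Hence, with probability $1-o(1)$, the link is *regular*: the singular values of $G$ lie in $[1-\eta,1+\eta]$, and

$$
\|Z_h\|,\ \|\Gamma_h\|,\ \sqrt2\,\|\bar G_h\|\le1+\eta\qquad\text{for all }h.
$$

For a regular link, write $\mathcal J(Z)=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}$ and define

$$
\Sigma=\frac{(1+\eta)I+\mathcal J(G)}4,\qquad
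C_h=\Bigl(1-\frac{1+\eta}{4\ell}\Bigr)I-\frac{\mathcal J(Z_h)}4.
$$

These matrices are positive semidefinite for large $n$, and $\sum_hC_h=\ell I-\Sigma$. Stack the blocks $U_h=(C_h/\ell)^{1/2}$ into $U$. Then $U^\top U=I-\Sigma/\ell$, so $M=I-UU^\top\succeq0$.

Let $Y=M^{1/2}O$, where $O$ is an independent Haar orthogonal matrix, and let $Y_h$ be its row blocks. With a new variable $y$ used only by this link, *share $h$* is the convex quadratic

$$
\frac\alpha2\bigl\|Y_hy+U_hu/\sqrt\ell\bigr\|^2.
$$

**Lemma B.3 (sharing).**

1. The sum of the shares is $\alpha$-smooth.
2. Adding $\frac\mu2\|y\|^2$ and minimizing over $y$ gives $\frac\mu2u^\top\psi(\Sigma)u$, where $\psi(z)=\kappa\frac{1-z/\ell}{1+\kappa z}$.
3. For each $h$, the link can be generated from $\Gamma_h$ and independent randomness $\omega$ so that, whenever it is regular, all shares except $h$ are functions of $\omega$ alone.

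*Proof.* The Hessian has norm $\alpha\|M+UU^\top/\ell\|\le\alpha$, proving (1).

The minimum in (2) is

$$
\frac{\alpha}{2\ell}u^\top U^\top\Bigl(I+\frac\alpha\mu M\Bigr)^{-1}Uu.
$$

Substitute $MU=U\Sigma/\ell$ and $U^\top U=I-\Sigma/\ell$.

For (3), condition on all the $Z$'s. By Haar invariance, $Y_{-h}$ has the law of $(I-U_{-h}U_{-h}^\top)^{1/2}O'$, where $O'$ is uniform among matrices with orthonormal rows. This law depends only on $Z_{-h}$. We may therefore draw $Z_{-h}$ and $Y_{-h}$ first. Next draw $\Gamma_h$, which determines $Z_h$. Finally draw $Y_h$ from its conditional law using an independent seed. Replace undefined matrices by zero, which affects only irregular links. Let $\omega$ consist of $Z_{-h}$, $Y_{-h}$ and the seed. ∎

### B.3 The hard family

Assign holders independently for the $K$ links. Each share goes to an independent uniform non-anchor client.

If $s=m-1$, make one change. With probability $1/2$, the anchor instead holds the whole link as $\frac\mu2u^\top\psi(\Sigma)u$. In this case $\ell=2m$, so that term is convex and $\alpha/(2m)$-smooth.

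For a fixed phase set $\mathcal P_t$, a link has a holder outside $\mathcal P_t$ with probability at least $1/4$. Indeed, if $s\le m-2$, at least $k-1\ge k/2$ non-anchor clients are absent, and the probability is at least $1-e^{-1}$. If $s=m-1$, it is $1/2$ when the anchor is absent, and at least $(1-e^{-1})/2$ when another client is absent. These are lower bounds if several clients are absent.

Let $\pi(\mathsf h)$ be the probability of holder assignment $\mathsf h$. Build one chain for every $\mathsf h$, on separate variables and with independent matrices. The number of chains does not depend on $n$, and all holders are public. Give chain $\mathsf h$ the linear term $-\mu\sqrt{\pi(\mathsf h)}\langle v_0,x_0\rangle$, where $v_0$ is a fixed unit vector.

Let $\phi_i$ be the sum of the link terms held by client $i$. Links of equal parity use disjoint variables, so Lemma B.1 applies with $\|b\|=\mu$. The hard distribution conditions on every link being regular. This event has probability $1-o(1)$, so we work with the unconditioned matrices and intersect events with it.

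The dimension is $O(nL^K)$. Given $d$, take the largest $n$ that fits and pad with inactive coordinates. Then $d=n^{1+o(1)}$. Since $\gamma<1/r$, we have $S=o(n^{1+1/r})$.

In one chain, put $v_j=G_jv_{j-1}$. Regularity gives $\|v_j\|=1+o(1)$ and $G_j^\top v_j=v_{j-1}+o(1)$. Thus $(v_{j-1},-v_j)$ and $(v_{j-1},v_j)$ are approximate eigenvectors of $\Sigma_j$, with eigenvalues $0$ and $1/2$. Because $\|(I+\kappa\Sigma_j)^{-1}\|\le1$, they are also approximate eigenvectors of $\psi(\Sigma_j)$, with eigenvalues $\kappa$ and $\psi_1=\psi(1/2)\in[0,2]$.

After eliminating the auxiliary variables, the Hessian therefore maps $(\beta_jv_j)_j$ to $\mu((H\beta)_jv_j)_j+o(1)$. Here $H$ is as in Lemma B.2, with

$$
w=(\kappa-\psi_1)/2,\qquad \nu_j=1+\psi_1\deg(j).
$$

The reduced Hessian is at least $\mu I$, so the minimizer has blocks $\sqrt{\pi(\mathsf h)}\,\beta_jv_j^{\mathsf h}+o(1)$.

Let $V$ have block $\sqrt{\pi(\mathsf h)}\,v_K^{\mathsf h}$ at the end of each chain, and zeros elsewhere. Lemmas B.1–B.2 show that, for large $n$, success implies

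$$
\|\hat x\|\le2,\qquad \langle\hat x,V\rangle\ge8\sqrt\epsilon. \tag{B.2}
$$

### B.4 Proof of Theorem 1

Fix the phase sets. For each chain, link $j$ and phase $t$, split $G_j=E_{j,t}+F_{j,t}$ as follows.

- If every holder lies in $\mathcal P_t$, set $F_{j,t}=0$.
- If a share is missing, use (B.1) for the first missing share $h$, with $E_{j,t}=\bar G_h$.
- If the anchor holds the link and is absent, set $E_{j,t}=0$.

Expand $G_K\cdots G_1v_0$ from the right, using a counter $t$ that starts at $1$. Choosing $E_{j,t}$ leaves the counter unchanged, and choosing $F_{j,t}$ increases it. Stop splitting factors when it reaches $r+1$. This gives

$$
V=\sum_{J\subseteq[K],\ |J|\le r}V_J,
$$

where $J$ records the positions of the $F$-factors.

*Terms with $|J|<r$.* Every factor has norm at most $1+\eta$. An $E$-factor with a missing holder has squared norm at most $(1+\eta)^2/2$. For fixed $J$, the counter at each link is fixed, and holders are independent across links under $\pi$. Consequently,

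$$
\|V_J\|^2\le(1+o(1))(7/8)^{K-r}.
$$

There are at most $(eK/r)^r\le(200e)^{K/200}$ such sets. Their total norm is at most $(1+o(1))e^{-K/30}\le(1+o(1))\sqrt\epsilon$. They contribute at most $3\sqrt\epsilon$ to (B.2).

*Terms with $|J|=r$.* Write $J=\{j_1<\dots<j_r\}$, and take a chain whose block of $V_J$ is not identically zero. Each $F_{j_t,t}$ is a multiple of a standard matrix, which we now call $\Gamma_t$. These matrices are independent.

Use Lemma B.3(3) to fix all other randomness. The clients in $\mathcal P_t$ can then be reconstructed without $\Gamma_t$. This is immediate if link $j_t$ belongs to the absent anchor. Player $t$ can therefore simulate phase $t$.

The block equals $D_r\Gamma_r\cdots D_1\Gamma_1v$, with fixed $D_t$ and $v$. Their norms are at most $2$ whenever the other links are regular and $n$ is large. After rescaling, Lemma A.1 applies. For every fixed $\tau>0$, the probability that (B.2) holds with these phase sets and this block has inner product at least $\tau$ with $\hat x$ is $o(1)$.

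The number of these blocks is independent of $n$, and (B.2) requires them to contribute at least $5\sqrt\epsilon$ in total. This has probability $o(1)$. A union bound over phase sets and an average over the coins finish the proof. ∎

## Appendix C. Proof of Theorem 4

Use Section B.1 with $\kappa=\delta/(4\mu)$.

**Holders.** A word $(h_1,\dots,h_K)$ of non-anchor clients is *blocked* if there are $j_1<\dots<j_r$ with $h_{j_t}\notin\mathcal P_t$. A uniform letter misses $\mathcal P_t$ with probability at least $1/3$. Greedy selection uses at most $3r$ letters in expectation, so a uniform word is blocked with probability at least $3/4$.

Draw $W=8mr$ independent words. By Hoeffding's inequality, fewer than half are blocked with probability at most $e^{-W/8}<2^{-mr}$. Hence there is a list of $W$ words of which at least half are blocked for every choice of phase sets. Fix that list.

**Objectives.** Put $\eta=\sqrt\epsilon/(4\kappa\sqrt K)$. Choose unit vectors $z_1,\dots,z_N$ in dimension $O(\eta^{-2}\log N)$, with $|\langle z_u,z_{u'}\rangle|\le\eta$ for $u\ne u'$. Normalized random sign vectors have this property with positive probability.

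For each word, use separate variables $x_0,\dots,x_K$ and independent uniform permutations $\pi_1,\dots,\pi_K$ of $[N]$. Client $h_j$ holds

$$
\frac\delta4\operatorname{dist}\bigl((x_{j-1},x_j),\mathcal K_j\bigr)^2,
$$

where

$$
\mathcal K_j=\bigl\{(x,x'):\ \langle z_u,x\rangle-\langle z_{\pi_j(u)},x'\rangle\le2\eta\ \text{ for all }u\bigr\}.
$$

Add the linear term $-\mu\langle z_1,x_0\rangle$. Each link term is convex, is $\delta/2$-smooth, and has zero gradient at the origin. Lemma B.1 applies with $\|b\|=\mu\sqrt W$.

**The minimizer.** Put $u_0=1$ and $u_j=\pi_j(u_{j-1})$. Keeping only constraint $u_{j-1}$ in each $\mathcal K_j$ gives a lower bound on the objective. Its minimizer is $x_j=\beta_jz_{u_j}$, where $\beta$ minimizes

$$
\tfrac12\|\beta\|^2+\tfrac\kappa2\sum_{j=1}^K(\beta_{j-1}-\beta_j-2\eta)_+^2-\beta_0.
$$

Strong convexity gives $\|\beta\|\le1$. At $\eta=0$, the decreasing vector of Lemma B.2 is the minimizer. Restoring $\eta$ changes the gradient by at most $4\kappa\eta\sqrt K=\sqrt\epsilon$. Thus $\beta_K\ge9\sqrt\epsilon$.

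Projection onto the retained halfspace moves two adjacent coefficients toward each other, so both stay in $[-1,1]$. By near-orthogonality, the projected point satisfies every discarded constraint. The lower bound is therefore exact at its minimizer, which must also minimize the true objective.

**Decoding.** On success, $\|\hat x-x^\star\|^2\le\epsilon W$. At least three quarters of the chains have error at most $2\sqrt\epsilon$, so some blocked chain does. In that chain, $u_K$ uniquely maximizes $\langle\hat x_K,z_u\rangle$.

Fix phase sets and a blocked word. Fix all permutations except that word's $\pi_{j_1},\dots,\pi_{j_r}$. The phase simulation is then a protocol of Lemma A.2. The total success probability is at most

$$
2^{mr}\,W\,2^{r+1}N^{-1/(4r)}.
$$

We can make this at most $1/10$, and satisfy the lemma's hypothesis, with $\log N=O(mr^2+r\log(2+S))$. The dimension is $O(WK\eta^{-2}\log N)$. Since $\kappa\le1/\epsilon$, it is at most $(m/\epsilon)^{C_0}\log(2+S)$. ∎

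## Appendix D. Upper bounds

Both methods below end with one full gradient pass and the anchor step

$$
\hat x=\arg\min_x\Bigl\{f_a(x)+\langle\nabla(f-f_a)(y),x\rangle+\tfrac{\delta_a}2\|x-y\|^2\Bigr\}.
$$

Up to a constant, this model lies between $f(x)$ and $f(x)+\delta_a\|x-y\|^2$. Hence

$$
f(\hat x)-f^\star\le\delta_a\|y-x^\star\|^2. \tag{D.1}
$$

We also use a standard acceleration argument.

**Lemma D.1.** Let $F$ be $\sigma$-strongly convex in some inner product, and let $\sigma\le1\le\rho$. Suppose that at any $y$ we can draw $\hat g$ with mean $g=\nabla F(y)$ and

$$
\mathbb E\|\hat g\|^2\le\rho\|g\|^2,\qquad
\mathbb EF(y-\hat g)\le F(y)-\tfrac12\|g\|^2.
$$

Then $k$ draws reduce the expected gap to at most $2(1-\theta)^k$ times its initial value, where $\theta=\sqrt{\sigma/\rho}$.

*Proof.* Start with $z=x$, and iterate

$$
y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\hat g,\qquad
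z^+=(1-\theta)z+\theta y-\frac\theta\sigma\hat g.
$$

Let $x_*$ minimize $F$. Expanding the square and using $\theta(z-y)=y-x$ gives

$$
\begin{aligned}
\tfrac\sigma2\mathbb E\|z^+-x_*\|^2\le{}&(1-\theta)\bigl[\tfrac\sigma2\|z-x_*\|^2+\langle g,x-y\rangle\bigr]\\
&+\theta\bigl[\tfrac\sigma2\|y-x_*\|^2+\langle g,x_*-y\rangle\bigr]+\tfrac12\|g\|^2.
\end{aligned}
$$

Apply convexity to the first bracket and strong convexity to the second. Adding the descent hypothesis shows that $F(x)-F(x_*)+\frac\sigma2\|z-x_*\|^2$ contracts by $1-\theta$ in expectation. ∎

### D.1 Progress of a random block

Let $X$ have row blocks $X_1,\dots,X_m$. Put $B_i=X_i^\top X_i$, and assume

$$
B_i\preceq B_j+\kappa I\qquad\text{for all }i,j. \tag{D.2}
$$

For $2\le t<m$, set

$$
\omega=\max\Bigl\{1,\frac{t}{4(m-t)}\Bigr\},\qquad
\lambda=\max\{1,\kappa/\omega\}\le1+5\kappa\frac{m-t}m.
$$

Let $M_\lambda=\lambda I+XX^\top$. Let $H_T$ be the inverse of its principal block indexed by $T$, padded with zeros.

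**Lemma D.2.** For a uniform $t$-subset $T$, we have $\mathbb EH_T\succeq\frac t{4m}M_\lambda^{-1}$.

*Proof.* Fix $z=(z_i)_i$, and let $h_T$ attain

$$
\Phi(T)=\min_h\Bigl\{\sum_{i\in T}\|z_i-X_ih\|^2+\lambda\|h\|^2\Bigr\}=\lambda z^\top H_Tz.
$$

Let $\Phi_u$ be the mean of $\Phi$ over $u$-subsets. It is nondecreasing in $u$. For $|T|\ge2$ and $i\in T$, put

$$
e_i=z_i-X_ih_T,\qquad
\Lambda_i=X_i\Bigl(\lambda I+\sum_{j\in T\setminus i}B_j\Bigr)^{-1}X_i^\top.
$$

Condition (D.2) gives $\|\Lambda_i\|\le\omega$. The objective without client $i$ has gradient $2X_i^\top e_i$ at $h_T$. One Newton step yields the classical leave-one-out identities

$$
z_i-X_ih_{T\setminus i}=(I+\Lambda_i)e_i,\qquad
\Phi(T)-\Phi(T\setminus i)=e_i^\top(I+\Lambda_i)e_i.
$$

Also $\sum_{i\in T}\|e_i\|^2\le\Phi(T)$.

If $\omega>1$, the second identity gives $\Phi_u-\Phi_{u-1}\le2\omega\Phi_u/u$. Summing over $t<u\le m$ gives $\Phi_m-\Phi_t\le\Phi_m/2$.

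If $\omega=1$, evaluate the full objective at the minimizer for a uniform $(t-1)$-subset. The first identity gives

$$
\Phi_m\le\Phi_{t-1}+\frac{4(m-t+1)}t\Phi_t\le\frac{4m}t\Phi_t.
$$

Both cases prove the claim. ∎

### D.2 Proof of Theorem 2

For $s\le2$, Theorems 8 and 10 of Wang (2026) give, respectively, $O(m(1+\sqrt{\delta_a/\mu})\log(2/\epsilon))$ and $O((m+m^{3/4}\sqrt{\bar\delta/\mu})\log(2/\epsilon))$ expected rounds. The smaller bound suffices. Assume $s\ge3$.

**Normalization.** Write $f(x)=\frac12x^\top Ax-b^\top x$, with local Hessians $A_i$. Put $X_i=(A_i/m)^{1/2}$ and $P=A_a+\delta_aI$. Then $A\preceq P\preceq(1+2\delta_a/\mu)A$.

Set $\kappa=1+2\delta/\mu$. If $\delta=\delta_a$, let $Q=P/\kappa$. Otherwise let $Q=\mu I$. In both cases,

$$
\tfrac\mu2I\preceq Q\preceq A,\qquad A_i/m\preceq A_j/m+\kappa Q.
$$

The last inequality follows from $A_i/m\preceq A$ in the first case, and from $\|A_i-A_j\|\le2m\delta$ in the second.

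Every cohort will contain the anchor and thus know $Q$. We may work in the coordinates $Q^{1/2}x$, where $A\succeq I$ and (D.2) holds.

**One stage.** Given a center $y$, put $\hat y=(A+I)^{-1}(b+y)$ and $M=I+XX^\top$. The quadratic

$$
F(\nu)=\tfrac12\nu^\top M\nu-\nu^\top X(b+y)
$$

has minimizer $\nu_y=X\hat y$, and $\hat y=b+y-X^\top\nu_y$.

Contact the anchor and a uniform set $T$ of $t=s-1$ clients. Use $\hat g=H_T(M\nu-X(b+y))$. Put $\bar H=\mathbb EH_T$ and $\beta=t/(4m)$, and use the inner product defined by $\bar H^{-1}$. The relations

$$
H_TM_\lambda H_T=H_T,\qquad
M\preceq M_\lambda\preceq\lambda M,\qquad
\bar H^{-1}\preceq M_\lambda/\beta
$$

verify Lemma D.1 with $\rho=1/\beta$ and $\sigma=\beta/\lambda$.

Each draw takes one round. The cohort needs only its own blocks and the stored vectors $\nu$, $X^\top\nu$, $b$ and $y$. Since $\hat g$ is supported on $T$, it can also update $X^\top\nu$ for each momentum sequence. The iteration never uses $\bar H$ explicitly.

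After $O(\sqrt\lambda/\beta)=O((m/s)(1+\sqrt\chi))$ rounds, we obtain $\nu^+$ with

$$
\mathbb E\|\nu^+-\nu_y\|_M^2\le\tfrac1{100}\|\nu-\nu_y\|_M^2.
$$

Start the next stage from $\nu^+$ and $y^+=b+y-X^\top\nu^+$.

**Contraction.** Diagonalizing $A\succeq I$ gives

$$
\|\hat y-x^\star\|\le\tfrac12\|y-x^\star\|,\qquad
\|\nu_y-Xx^\star\|_M\le\|y-x^\star\|.
$$

Let $p$ and $q$ be the root mean squares of $\|y-x^\star\|$ and $\|\nu-Xx^\star\|_M$. Since $\|X^\top e\|\le\|e\|_M$,

$$
p^+\le\frac p2+\frac{p+q}{10},\qquad q^+\le p+\frac{p+q}{10}.
$$

Thus $4p+q$ contracts by $7/8$ per stage.

**Initialization and cost.** Return to the original coordinates. Start with $y=0$ and $\nu=Xx_1$, where $x_1=P^{-1}b$. This takes $O(m/s)$ rounds.

Both $\|x_1\|_A^2$ and $\|x_1-x^\star\|_A^2$ are at most $2\Delta_0$, and $\|Ax_1-b\|\le2\delta_a\|x_1\|$. Initially, therefore, $p^2\le2\Delta_0$ and

$$
q^2=\|x_1-x^\star\|_A^2+\|Ax_1-b\|_{Q^{-1}}^2\le2(1+8\delta_a^2/\mu^2)\Delta_0.
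$$

By (D.1) and $\delta_a\le m\delta$, it suffices to run $O(\log((2+m\delta/\mu)/\epsilon))$ stages. ∎

### D.3 Proof of Proposition 5

If $\delta=\delta_a$, use Wang's Theorem 10 with full batches. It gives $O((m/s)(1+\sqrt{\delta_a/\mu})\log(2/\epsilon))$ rounds under (2).

Otherwise put $\lambda=4\max\{\mu,\delta\}$. For a center $y$, let $\hat y$ minimize $f(x)+\frac\lambda2\|x-y\|^2$. An epoch from $x_0=w$ first collects $\nabla f(w)$. For $t=0,\dots,E-1$, with $E=\lceil m/s\rceil$, it draws a uniform $s$-cohort with mean objective $f_T$. It sets $x_{t+1}$ to the minimizer of

$$
f_T(x)+\langle\nabla(f-f_T)(w),x\rangle+\tfrac\lambda2\|x-y\|^2+\tfrac{t\lambda}2\|x-x_t\|^2.
$$

This function is $(t+1)\lambda$-strongly convex. Its gradient at $\hat y$ is $t\lambda(\hat y-x_t)$ plus centered noise with second moment at most $\bar\delta^2\|w-\hat y\|^2/s$. Hence

$$
(t+1)^2\,\mathbb E\|x_{t+1}-\hat y\|^2
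\le t^2\,\mathbb E\|x_t-\hat y\|^2+\frac{\bar\delta^2}{s\lambda^2}\|w-\hat y\|^2.
$$

Successive epochs from $w_0=y$ therefore satisfy $\mathbb E\|w_k-\hat y\|^2\le16^{-k}\|y-\hat y\|^2$.

Draw $J\ge1$ independently with $\Pr(J=k)=2^{-k}$, and put $\hat g=2^J(w_{J-1}-w_J)$. This costs $O(m/s)$ expected rounds. Its mean is $y-\hat y$, and

$$
\mathbb E\|\hat g\|^2\le25\sum_{k\ge1}8^{-k}\|y-\hat y\|^2\le4\|y-\hat y\|^2.
$$

The Moreau envelope $f_\lambda$ has gradient $\lambda(y-\hat y)$ and the same minimizer and minimum as $f$. It is $\lambda$-smooth and $\mu\lambda/(\mu+\lambda)$-strongly convex, and $f_\lambda(0)\le f(0)$. Lemma D.1 applies to $f_\lambda/(4\lambda)$ and $\hat g/4$, with $\rho=4$ and $\sigma=\mu/(4(\mu+\lambda))$. Finish with (D.1). ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
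- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Dereziński, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. 2025.
- A. Khaled and C. Jin. Faster federated optimization under second-order similarity. ICLR, 2023.
- A. Kumar, R. Meka and A. Sahai. Leakage-resilient secret sharing against colluding parties. FOCS, 2019.
- D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023.
- Z. Qu, P. Richtárik, M. Takáč and O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. ICML, 2016.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
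- S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan and B. Recht. Breaking locality accelerates block Gauss–Seidel. ICML, 2017.
- E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.
- R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- K. Yi, T. Kharisov, I. Sokolov and P. Richtárik. Cohort squeeze: Beyond a single communication round per cohort in cross-device federated learning. 2024.
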